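\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\PNP}{\mathrm{P}^{\mathrm{NP}}}

\begin{document}

\title{Limits of Equilibrium Conditions for the Multi-relay Power Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The power auction of Huang, Han, Chiang and Poor is studied in amplify-and-forward networks with $K$ relays. Its authors gave a sufficient condition for a Nash equilibrium to exist, and left necessary conditions and uniqueness open. Worst-case limits on such conditions are proved here, using networks at low SNR. With two identical users and finely tuned gains, the common prices that admit an equilibrium can form $\Omega(2^K/\sqrt K)$ separate intervals, which is tight up to a polynomial factor. In the same setting, existence and uniqueness are $\PNP$-hard to decide. With many users, hardness remains at a fixed payoff tolerance. Finally, a polynomial-time necessary condition is given. When it holds, users can be served to within any inverse-polynomial payoff tolerance with $O(\log K/\log\log K)$ times the relay power. No polynomial-time necessary condition achieves a smaller order unless NP has quasi-polynomial algorithms.
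\end{abstract}

\section{Introduction}

A relay that helps several source-destination pairs must divide its power among them, preferably without a central controller. The \emph{power auction} of Huang, Han, Chiang and Poor \cite{HHCP} does this with one price per relay and a proportional sharing rule. The bidding game has a Nash equilibrium (NE) only at some prices, and an operator needs to know which ones. For one relay at low SNR, under a regularity assumption, there is a unique NE above a threshold price and none otherwise \cite{single}. For $K$ relays, \cite{HHCP} computes a best response by trying all $2^K$ relay sets, and states that an NE exists if every price exceeds its single-relay threshold. It leaves open the necessary conditions for existence and the conditions for uniqueness. The journal version \cite{JSAC} also gives conditions for existence.

In this paper, we determine how far these results can be improved in the worst case. The main step is a choice of channel gains under which the best responses of \emph{one} user are exactly the optimal solutions of a prescribed knapsack problem (Theorem~\ref{th:user}). This has three consequences. First, raising a common price can create and destroy the NE exponentially many times, and we find that number up to a polynomial factor (Theorems~\ref{th:lower} and~\ref{th:upper}). Second, existence and uniqueness are $\PNP$-hard already for two users. Under the exponential time hypothesis, the $2^K$ search has no subexponential replacement (Theorem~\ref{th:exact}). Third, under a standard complexity assumption, the best efficiently checkable necessary condition is loose by a factor $\Theta(\log K/\log\log K)$ in relay power, at payoff tolerance $1/K$ (Theorems~\ref{th:gap} and~\ref{th:lp}). All our examples have low SNR and no direct links. The two-user examples rely on exponentially small payoff differences, while those of Theorem~\ref{th:gap} do not.

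NP-hardness is known for centralized relay selection in other models \cite{Hong,Onalan}, and for equilibrium existence in other auctions \cite{pacing}. Those results do not apply to the auction of \cite{HHCP}, where a payoff has a fixed analytic form with two parameters per relay. We know of no earlier lower bound for its equilibrium or best response problems. Several of our tools are standard. Exponentially many breakpoints occur in parametric 0--1 programming \cite{Carstensen}, and $\PNP$-hardness of questions about optima goes back to \cite{Papa,Krentel}. The order $\log K/\log\log K$ is that of congestion minimization \cite{RT,CGKT}, and our use of label cover follows the pattern of \cite{BCMN,KKZ,PG}. Our contribution is to show that amplify-and-forward channels realize all of this behavior.

\section{System Model and Equilibrium Conditions}

We use the model of \cite{HHCP}, with $I$ users and $K$ relays. Relay $k$ has power budget $P_k$. If it spends power $x$ on user $i$, the SNR of that user increases by
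\[
\gamma_{ik}(x)=\frac{a_{ik}x}{x+h_{ik}},\qquad
a_{ik}=\frac{P_{s_i}G_{s_i,r_k}}{\sigma^2},\qquad
h_{ik}=\frac{P_{s_i}G_{s_i,r_k}+\sigma^2}{G_{r_k,d_i}}.
\]
Here $P_{s_i}$ is the source power, $\sigma^2$ is the noise level, and the $G$'s are the source-relay and relay-destination gains. Any pair $a\ge0$, $h>0$ can be realized, by taking $P_{s_i}=\sigma^2=1$ and gains $a$ and $(a+1)/h$. Relay $k$ is \emph{in range} of user $i$ if $a_{ik}>0$.

Relay $k$ announces a price $\pi_k>0$ and a reserve bid $\beta_k>0$. User $i$ bids $b_{ik}\ge0$ and receives power $x_{ik}=P_kb_{ik}/(\beta_k+\sum_jb_{jk})$. Let $\Gamma_i$ be its direct-link SNR. Measuring rates in nats per unit bandwidth, its payoff from a power vector $\bx$ is
\begin{equation}\label{eq:payoff}
u_i(\bx)=\left[\frac{\ln\bigl(1+\Gamma_i+\sum_k\gamma_{ik}(x_k)\bigr)}{|\supp\bx|+1}-\ln(1+\Gamma_i)\right]^+-\sum_k\pi_kx_k .
\end{equation}
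An \emph{$\eta$-NE} is a bidding profile from which no user can gain more than $\eta$ by deviating, and an NE is a $0$-NE. In computational statements all parameters are rational and written in binary.

A \emph{demand} of user $i$ is a maximizer of $u_i$ on the box $\prod_k[0,P_k]$. An \emph{$\eta$-demand} is a point of the box with payoff within $\eta$ of the maximum. Since $u_i$ is upper semicontinuous, these form nonempty compact sets. Dropping a relay that is out of range strictly raises the payoff. Define the \emph{load}
\[
L_\eta=\min\Bigl\{\max_k\frac1{P_k}\sum_ix_{ik}\ :\ \bx_i\text{ is an $\eta$-demand of user $i$ for all }i\Bigr\}.
\]
The next lemma is the supply and demand comparison of \cite{HHCP}, with ties allowed.

\begin{lemma}\label{lem:load}
The $\eta$-NE correspond one-to-one to the tuples of $\eta$-demands with $\sum_ix_{ik}<P_k$ for all $k$. In particular, an $\eta$-NE exists if and only if $L_\eta<1$.
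\end{lemma}

\begin{proof}
Bids correspond one-to-one to allocations with $\sum_ix_{ik}<P_k$, through $b_{ik}=\beta_kx_{ik}/(P_k-\sum_jx_{jk})$. Whatever the others bid, user $i$ can obtain exactly the points of $\prod_k[0,P_k)$. The supremum of $u_i$ over these equals its maximum on the closed box, since $u_i(\lambda\bx)\to u_i(\bx)$ as $\lambda\uparrow1$.
\end{proof}

Low SNR is unavoidable when a user demands many relays. Suppose a demand uses $m\ge4$ relays and has total SNR $Z$, direct link included. Dropping the weakest relay leaves SNR at least $Z(m-1)/m$, and cannot raise the rate. Hence
\[
\frac{2Z}{(2+Z)(m+1)}\le\frac{\ln(1+Z)}{m+1}\le\ln\frac{1+Z}{1+Z(m-1)/m}\le\frac{Z}{m+(m-1)Z},
\]
which gives $Z\le2/(m-3)$.

\section{Bounds for the Power Auction}

\subsection{Best Responses of a Single User}

Let $\mathcal R$ be a set of relays with integer weights $w_k\in[1,M]$ and integer profits $p_k\in[0,M]$. Write $w(S)=\sum_{k\in S}w_k$, and similarly for other vectors. For integers $m\ge2$ and $t$, consider the problem
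\begin{equation}\label{eq:knap}
\max\{\,p(S)\ :\ S\subseteq\mathcal R,\ |S|=m,\ w(S)=t\,\}.
\end{equation}
Put
\[
n=m+1,\quad \epsilon=\frac1{64n^4},\quad \xi=\frac\epsilon n,\quad \delta=\frac{\epsilon^2}M,\quad \zeta=\frac{\delta^2}{10mM},\quad
\pi(t)=\frac1{n(1+m\epsilon+\delta t)}.
\]
Define a user with $\Gamma=0$ and range $\mathcal R$ by
\begin{equation}\label{eq:user}
y_k=\epsilon+\delta w_k,\quad \tau_k=m\xi+\zeta p_k,\quad \xi_k=y_k-\tau_k,\quad
a_k=\frac{y_k^2}{\tau_k},\quad h_k=\frac{\xi_k^2}{\tau_k}.
\end{equation}
These parameters can be computed in polynomial time and do not depend on $t$.

\begin{theorem}\label{th:user}
Suppose Problem \eqref{eq:knap} is feasible, every budget is at least $1.5\xi$, and every relay announces the price $\pi(t)$. Then the following hold for the user \eqref{eq:user}.
\begin{itemize}
\item[(a)] The map $\bx\mapsto\supp\bx$ is a bijection from its demands onto the optimal solutions of \eqref{eq:knap}. Every nonzero entry of a demand lies in $[\xi,1.1\xi]$.
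\item[(b)] If $\eta\le\zeta/(2n)$, then for each $\eta$-demand $\bx$ there is an optimal solution $S$ with $x_k\ge0.8\xi$ for all $k\in S$.
\end{itemize}
\end{theorem}

The idea is that, when $p=0$, all the curves $\gamma_k$ touch one line of slope one, at points determined by the weights. The price fixes the total SNR that the user would like. The user gets that total without waste only if the SNRs at the touching points add up to it.

\begin{proof}
It suffices to consider vectors $\bx$ whose support $S$ lies in $\mathcal R$. Write $\pi=\pi(t)$ and $Y=m\epsilon+\delta t$, so that $n\pi(1+Y)=1$. Feasibility gives $0<t\le mM$, and so $Y\le n\epsilon$. From $\zeta p_k\le\delta\le\delta w_k\le\epsilon^2$ we get
\[
\xi\le\xi_k\le1.1\xi,\qquad y_k\le(1+\epsilon)\epsilon,\qquad h_k\le\xi_k,\qquad a_k\le2\epsilon.
\]
Direct expansion gives the tangent identity
\begin{equation}\label{eq:tangent}
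g_k(x):=x+\tau_k-\gamma_k(x)=\frac{(x-\xi_k)^2}{x+h_k}=\frac{(\gamma_k(x)-y_k)^2}{a_k-\gamma_k(x)}.
\end{equation}
We compare all payoffs with
\[
U=\pi\bigl[(1+Y)\ln(1+Y)-Y+m^2\xi\bigr]\ \ge\ \pi m^2\xi.
\]

\emph{Case 1: $|S|=m$.} Let $z=\sum_{k\in S}\gamma_k(x_k)$. Substituting $x_k=\gamma_k(x_k)-\tau_k+g_k(x_k)$ into \eqref{eq:payoff} gives
\begin{equation}\label{eq:exact}
\frac{u(\bx)-U}{\pi}=\zeta p(S)-\phi(z)-\sum_{k\in S}g_k(x_k),\qquad
\phi(z)=z-Y-(1+Y)\ln\frac{1+z}{1+Y}.
\end{equation}
Both $z$ and $Y$ lie in $[0,2n\epsilon]$, where $\phi''\ge1/2$. Since $\phi(Y)=\phi'(Y)=0$, we have $\phi(z)\ge(z-Y)^2/4$. Since $a(S)\le1$, the Cauchy--Schwarz inequality and \eqref{eq:tangent} give $\sum_{k\in S}g_k(x_k)\ge(z-y(S))^2$. Therefore
\[
\phi(z)+\sum_{k\in S}g_k(x_k)\ \ge\ \frac{(y(S)-Y)^2}5=\frac{\delta^2(w(S)-t)^2}5.
\]
Also $\zeta p(S)\le\delta^2/10$. So if $w(S)\ne t$, then $u(\bx)\le U-\pi\delta^2/10\le U-\pi\zeta$. If $w(S)=t$, then $u(\bx)\le U+\pi\zeta p(S)$, with equality exactly when $x_k=\xi_k$ for all $k\in S$.

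\emph{Case 2: $|S|=j\ne m$.} Put $\bar a=n\epsilon/m$. Since $\tau_k\ge m\xi$ and $\xi_k\ge\xi$,
\[
\gamma_k(x)=\frac{y_k^2x}{\tau_kx+\xi_k^2}\le(1+\epsilon)^2\frac{\bar ax}{x+\bar a/n^2}.
\]
We use $\ln(1+z)\le z$, the bound $(1+Y)(1+\epsilon)^2\le1+2n\epsilon$, and the formula
$\max_{x\ge0}\{Ax/(x+h)-Bx\}=([\sqrt A-\sqrt{Bh}]^+)^2$. They give
\[
\frac{u(\bx)}{n\pi}\le2n\epsilon\bar a+\sum_{k\in S}\left(\frac1{j+1}\cdot\frac{\bar ax_k}{x_k+\bar a/n^2}-\frac{x_k}n\right)
\le\bar a\left(\frac1{32n^3}+\bigl([\psi(\sqrt j)]^+\bigr)^2\right),
\]
where $\psi(v)=v/\sqrt{1+v^2}-vn^{-3/2}$. This function is concave for $v\ge0$, with maximum $\psi(\sqrt m)=(m/n)^{3/2}>1/2$. On $[\sqrt{m-1},\sqrt{m+1}]$ we have
\[
-\psi''(v)=3v(1+v^2)^{-5/2}\ge\tfrac3{\sqrt2}(n+1)^{-2}\ge n^{-2},
\]
and both ends of this interval are at least $1/(2\sqrt n)$ from $\sqrt m$. Thus $\psi(\sqrt j)\le\psi(\sqrt m)-1/(8n^3)$, and $([\psi(\sqrt j)]^+)^2\le(m/n)^3-1/(16n^3)$. It follows that
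\[
u(\bx)\le\pi\Bigl(m^2\xi-\frac{\bar a}{32n^2}\Bigr)\le U-\pi\zeta.
\]

The two cases prove (a). As profits are integers, they also show that a vector whose support is not optimal loses at least $\pi\zeta>\zeta/(2n)$. So an $\eta$-demand as in (b) has optimal support $S$, and \eqref{eq:exact} gives $g_k(x_k)<\zeta$ on $S$. If $x_k<0.8\xi$, then $g_k(x_k)\ge(0.2\xi_k)^2/(2\xi_k)\ge\xi/50>\zeta$, a contradiction.
\end{proof}

Call a relay \emph{narrow} if its budget is $1.5\xi$, and \emph{wide} if it is $3\xi$. A wide relay can serve the demands of two such users. A narrow relay can serve one but not two, even if they settle for the $\eta$-demands of part (b).

\subsection{Threshold Prices}

Let all relays announce a common price $\pi$, and let $\Pi$ be the set of values of $\pi$ at which an NE exists. A single threshold would make $\Pi$ a half-line.

\begin{theorem}\label{th:lower}
For every $K\ge4$ there is a network with two identical users in which $\Pi$ has at least $\binom{K-2}{\lfloor K/2\rfloor-1}=\Omega(2^K/\sqrt K)$ connected components. In this network, every set of $\lfloor K/2\rfloor$ relays is the support of the unique demand at some price.
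\end{theorem}

\begin{proof}
Take two copies of the user \eqref{eq:user} with $m=\lfloor K/2\rfloor$, $w_k=2^{k-1}$, $M=2^{K-1}$ and $p=0$. Make relay 1 narrow and the others wide. Subset sums are distinct, so each $m$-set $S$ supports the unique demand at price $\pi(w(S))$. By Lemma~\ref{lem:load}, an NE exists at that price if and only if $1\notin S$. For every $(m-1)$-set $T\subseteq\{3,\dots,K\}$, we thus have $\pi(w(T)+1)\notin\Pi$ and $\pi(w(T)+2)\in\Pi$. The numbers $w(T)$ are distinct multiples of four and $\pi(t)$ is strictly decreasing, so the two kinds of prices alternate.
\end{proof}

For two users, this example is extremal up to a polynomial factor in $K$.

\begin{theorem}\label{th:upper}
In every network with $I$ users and $K\ge2$ relays, $\Pi$ has $O(IK2^K\log^*K)$ connected components.
\end{theorem}

\begin{proof}
Fix a user and a set $S$ of relays in its range. Consider \eqref{eq:payoff} without the positive part and with the denominator fixed at $|S|+1$. Let $V_S(\pi)$ be its maximum over the points of the box that vanish outside $S$. The objective is strictly concave, so there is a unique maximizer $\bx^S(\pi)$. The objective is at most $u$, with equality at any demand with support $S$. Hence the demands are exactly the vectors $\bx^S(\pi)$ for which $S$ is \emph{optimal}, meaning that it maximizes $V_S(\pi)$.

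The first-order conditions read
\[
x^S_k=\min\bigl\{P_k,[\mu\sqrt{a_kh_k}-h_k]^+\bigr\}\quad(k\in S),\qquad
\frac1\pi=(|S|+1)\mu^2\Bigl(1+\Gamma+\sum_{k\in S}\gamma_k(x_k^S)\Bigr).
\]
The last expression increases strictly with $\mu>0$, so each $x^S_k$ is nonincreasing in $\pi$. Cut the graph of $V_S$ where a coordinate reaches $0$ or $P_k$. Over all $S$, this gives at most $N=(2K+1)2^K$ \emph{arcs}.

On an arc, the total power $X=-V_S'(\pi)$ is affine in $\mu$, and $1/\pi$ is an increasing convex quadratic in $\mu$. So either $X$ is constant, or it is the larger root of $Q(X)=1/\pi$ for a fixed quadratic $Q$. The slopes of two arcs therefore agree everywhere on their common domain or at no more than two prices. By Rolle's theorem, two arcs either coincide on their common domain or meet at most three times.

Suppose $\Pi$ has at least $R$ components. Choose $\pi_1<\pi_1'<\pi_2<\dots<\pi_{R-1}'<\pi_R$ with $\pi_j\in\Pi$ and $\pi_j'\notin\Pi$. For each $j<R$, some user has a set that is optimal at $\pi_j$ but not at $\pi'_j$. Otherwise the sets used in an NE at $\pi_j$ would, by monotonicity, give an NE at $\pi'_j$. One user accounts for at least $(R-1)/I$ of the intervals $[\pi_j,\pi_j']$. Discard those, at most $N$, that contain an endpoint of one of its arcs.

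For each remaining interval in order, write down the arc of the set that stops being optimal, and then an arc that is optimal at $\pi_j'$. Among arcs that coincide on the interval, always write the first in a fixed ordering. The two arcs written for an interval are different.

No two arcs alternate for ten terms in this sequence. If they did, the prices of the middle eight terms would lie in both domains. The ordering rule excludes that the arcs coincide there. Their difference is alternately nonnegative and nonpositive at these eight prices, so it has at least four zeros, which is impossible.

Szemer\'edi \cite{Szem} proved that a sequence on $N$ symbols, with no equal neighbors and no alternation of a given fixed length, has length $O(N\log^*N)$. Merging equal neighbors leaves at least one term per interval. Hence $(R-1)/I-N=O(N\log^*N)$.
\end{proof}

\subsection{Exact Conditions for Existence and Uniqueness}

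Many thresholds do not by themselves exclude a simple criterion of another form. The next theorem does. Here $\PNP$ is the class of problems solvable in polynomial time with an NP oracle.

\begin{theorem}\label{th:exact}
Given a network with two identical users and a common price, each of the following is $\PNP$-hard to decide:
\begin{itemize}
\item[(a)] whether an NE exists;
\item[(b)] whether the NE is unique, given that one exists;
\item[(c)] whether a user's demand, given that it is unique, uses a specified relay.
\end{itemize}
Under the exponential time hypothesis, none of them can be decided in time $2^{o(K)}$ times a polynomial in the input length.
\end{theorem}

\begin{proof}
Krentel \cite{Krentel} showed that the following is $\PNP$-complete: does a Boolean formula in $\alpha_1,\dots,\alpha_v$ have a satisfying assignment, with $\alpha_v=1$ in the lexicographically largest one? Build a NAND circuit of linear size that accepts the satisfying assignments and the all-zero assignment. The question becomes whether $\alpha_v=1$ in the largest accepted input.

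Take a 0--1 variable for each input and gate output, and a slack variable for each gate. Let $m$ be the number of these variables, and give each variable $\alpha$ a complement $\bar\alpha$. Impose the equations
\[
\alpha+\bar\alpha=1\ \text{ for each variable},\qquad
\alpha_{\rm left}+\alpha_{\rm right}+2\alpha_{\rm out}+\alpha_{\rm slack}=3\ \text{ for each gate},
\]
and one equation setting the circuit's output to 1. A gate equation can be satisfied exactly when the gate is evaluated correctly, and it then determines the slack. So solutions correspond one-to-one to accepted inputs.

Every left side lies in $\{0,\dots,5\}$ for all 0--1 values. Treat the $E$ equations as digits in base 6, as in the usual reduction to subset sum. With one relay for each variable and each complement, the system is equivalent to one equation $w(S)=t$. The weights lie in $[1,M]$ with $M=6^E$, and every solution has $|S|=m$. Give relay $\alpha_j$ the profit $2^{v-j}$ for $1\le j\le v$, and all other relays profit zero. The unique optimum of \eqref{eq:knap} then encodes the largest accepted input.

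Take two copies of the user \eqref{eq:user}. Theorem~\ref{th:user} gives (c). For (a), make relay $\bar\alpha_v$ narrow and the rest wide. An NE then exists if and only if $\alpha_v=1$ at the optimum. For (b), make all relays wide, add an input $\alpha_0$ of profit zero, and let the circuit also reject when $\alpha_0=\alpha_v=1$. Each user then has one demand if $\alpha_v=1$ at the optimum, and two otherwise. The number of NE is one or four accordingly.

Finally, let $\varphi$ be a 3-CNF formula with $\ell$ clauses. Applying the reductions to $\varphi\wedge\alpha_v$, with $\alpha_v$ a fresh last variable, decides whether $\varphi$ is satisfiable with $K=O(\ell)$ relays. The exponential time hypothesis excludes time $2^{o(\ell)}$ for this task \cite{IPZ}.
\end{proof}

Since $\PNP$ contains NP and coNP, neither existence nor nonexistence has polynomially checkable certificates in all networks, unless $\NP=\mathrm{coNP}$.

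The class $\PNP$ is exact once a tolerance $\eta>0$, written in binary, is part of the input. By Theorem~\ref{th:user}(b), the proof shows that telling $L_0<1$ from $L_\eta\ge1$ is $\PNP$-hard. Conversely, on a grid with polynomially many bits, rounding a demand down loses at most $\eta/8$, and payoffs can be evaluated to within $\eta/8$. Binary search with an NP oracle finds each user's best evaluated payoff on the grid. One more query asks for grid vectors within $\eta/2$ of these values whose totals are strictly below the budgets. The answer is yes if $L_0<1$, and no if $L_\eta\ge1$.

\subsection{Approximate Conditions}

An operator might accept a condition that is correct only up to a payoff tolerance and a margin in relay power. With many users, that margin must grow with $K$.

\begin{theorem}\label{th:gap}
Consider networks with arbitrarily many users and a common price.
\begin{itemize}
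\item[(a)] For every $C\ge1$ there is a constant $\eta>0$ such that it is NP-hard to tell $L_0<1$ from $L_\eta>C$.
\item[(b)] There is $c_0>0$ such that no polynomial-time algorithm tells $L_0<1$ from $L_{1/K}>c_0\log K/\log\log K$ for all large $K$, unless $\NP\subseteq\mathrm{DTIME}(\ell^{O(\log\log\ell)})$.
\end{itemize}
\end{theorem}

\begin{proof}
We use the label cover theorem of \cite{ALMSS,Raz}; see also \cite[Theorem 2.7]{Sandeep}. For any integer $c\ge2$, a 3-CNF formula of size $\ell$ can be turned, in time $\ell^{O(\log c)}$, into a bipartite graph with a map $f_{iv}$ from left labels to right labels on each edge $(i,v)$. Degrees and numbers of labels are $c^{O(1)}$. A labeling satisfies $(i,v)$ if $f_{iv}$ sends the label of $i$ to that of $v$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies a fraction $1/c$ of them.

The users are the left vertices, and we number the left labels $1,\dots,q$. For each right vertex $v$, create one relay for every set of $c$ pairs $(i_1,\lambda_1),\dots,(i_c,\lambda_c)$ in which the $i_j$ are distinct neighbors of $v$ and the values $f_{i_jv}(\lambda_j)$ are all different. Let $B_{i\lambda}$ be the set of relays containing the pair $(i,\lambda)$. For fixed $i$ these sets are disjoint. Pad them with private relays to a common size $r$, where $1\le r\le c^{O(c)}$. Add one further private relay, the \emph{leader}, for each pair $(i,\lambda)$.

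Put $\omega_\lambda=\lambda+(rq+1)\lambda^2$, $t=M=3r\omega_q$, $m=r+1$ and $p=0$. Define user $i$ by \eqref{eq:user}, with its $q$ sets and $q$ leaders as its range. The relays in $B_{i\lambda}$ get weight $\omega_\lambda$, and their leader gets weight $t-r\omega_\lambda$. All relays are narrow and announce $\pi(t)$.

We identify the feasible sets of \eqref{eq:knap} by a convexity argument in the manner of Behrend \cite{Behrend}. An $m$-set with no leader weighs less than $t$, and one with at least two leaders weighs more. So a feasible set has one leader, say of label $\lambda$, and $r$ other relays whose labels satisfy $\sum_j\omega_{\lambda_j}=r\omega_\lambda$. Reducing modulo $rq+1$ gives $\sum_j\lambda_j=r\lambda$, and then $\sum_j\lambda_j^2=r\lambda^2$. Hence $\sum_j(\lambda_j-\lambda)^2=0$. The feasible sets are therefore exactly the sets $B_{i\lambda}$ together with their leaders.

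If a labeling satisfies all edges, let each user take the demand given by its label. All neighbors of a right vertex then map to the same label, so no relay serves two users, and $L_0<1$.

Now suppose the formula is unsatisfiable, and let $\eta=\zeta/(2n)$, so that $1/\eta\le c^{O(c)}$. By Theorem~\ref{th:user}(b), any tuple of $\eta$-demands selects a label for each user. Some right vertex sees $c$ different images of these labels. Otherwise, giving each right vertex its most frequent image would satisfy more than a fraction $1/c$ of the edges. So some relay supplies at least $0.8\xi$ to each of $c$ users, and $L_\eta>c/2$.

A constant $c\ge2C$ gives (a). For (b), take $c=\lceil\log\ell\rceil$. Then $1/\eta$ and the size of the network are $\ell^{O(\log\log\ell)}$. Add relays that are out of everyone's range, so that $K=\ell^{\Theta(\log\log\ell)}$ and $K\ge1/\eta$. Then $L_{1/K}\ge L_\eta$ and $c=\Theta(\log K/\log\log K)$.
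\end{proof}

This also limits sufficient conditions, such as that of \cite{HHCP}. Multiply all budgets in the proof by $c/2$, which keeps Theorem~\ref{th:user} valid. The unsatisfiable instances still have no NE, while the satisfiable ones have $L_0<2/c$. Under the assumption of part (b), every polynomial-time sufficient condition thus misses networks that have an NE using only a fraction $O(\log\log K/\log K)$ of each relay's power.

The order in part (b) is attained by a necessary condition.

\begin{theorem}\label{th:lp}
For every network, price vector and $\eta\in(0,1]$, a linear program with the following properties can be built and solved in time polynomial in the input length and $1/\eta$. If an NE exists, the program is feasible. If the program is feasible, then $L_\eta<C$ for every $C>1$ with $(C/e)^C>K$; in particular, $L_\eta=O(\log K/\log\log K)$.
\end{theorem}

\begin{proof}
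Fix a user with maximum payoff $u^*$. Put $\theta=\eta/(7K)$ and $A=1+\Gamma+\sum_ka_k$. The \emph{score} of $\bx$ is \eqref{eq:payoff} without the positive part and with each payment $\pi_kx_k$ rounded up to a multiple of $\theta$. It is at most $u(\bx)$. Call a point $\bx$ of the box a \emph{grid vector} if it uses only relays in range, its rounded payments total at most $1+\lceil\log_2A\rceil$, and, for some power of two $Z\in[1,A]$, every $\gamma_k(x_k)$ is a multiple of $\theta Z$ in $[0,2Z]$.

Given a demand, choose $Z$ with $Z\le1+\Gamma+\sum_k\gamma_k(x_k)<2Z$, and round each $\gamma_k(x_k)$ down to a multiple of $\theta Z$. No power increases, and the logarithm falls by at most $-\ln(1-K\theta)\le2K\theta$. Rounding the payments adds at most $K\theta$, and a demand pays at most $\ln A$. So the result is a grid vector with score at least $u^*-3K\theta$.

Grid vectors are represented by the paths of a layered graph of polynomial size. A node in layer $k$ records $Z$ and three totals over the first $k$ relays: the number used, the SNR, and the rounded payment. An edge into layer $k$ specifies the rational number $x_k$. The last node of a path determines its score, and the best score lies in $[u^*-3K\theta,u^*]$. By evaluating logarithms approximately, keep every final node within $3K\theta$ of the best score, and none more than $4K\theta$ below it. All rounded demands survive, and every surviving path is an $\eta$-demand.

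The program asks for a unit flow along surviving paths in each user's graph, such that the flow-weighted power taken from each relay $k$ totals at most $P_k$. Rounding the demands of an NE gives a feasible solution. Conversely, given a feasible solution, decompose each flow into paths and let the users draw paths independently, as in \cite{RT}. The load on each relay is a sum of independent variables in $[0,1]$ with total mean at most 1. By the Chernoff bound it reaches $C$ with probability at most $(e/C)^C<1/K$. Hence some outcome has all loads below $C$.
\end{proof}

\section{A Numerical Example}

The smallest network in Theorem~\ref{th:lower} has two users and four relays. Here $m=2$, $w=(1,2,4,8)$, $\epsilon=1/5184$ and $\delta=\epsilon^2/8$. Relay 1 has budget $\epsilon/2$, and the others have budget $\epsilon$. The table follows exactly from Theorem~\ref{th:user}, with the price $\pi(t)$ increasing from left to right.
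\[
\begin{array}{l|cccccc}
t&12&10&9&6&5&3\\\hline
\text{relays demanded}&\{3,4\}&\{2,4\}&\{1,4\}&\{2,3\}&\{1,3\}&\{1,2\}\\
\text{NE exists}&\text{yes}&\text{yes}&\text{no}&\text{yes}&\text{no}&\text{no}
\end{array}
\]
Each user demands total power $2\xi+\delta t$, which falls as the price rises. The NE is nevertheless lost twice, because the lower demand moves onto the narrow relay.

\section{Conclusions}

The existence and uniqueness questions left open in \cite{HHCP} have been shown to have no efficiently checkable exact answer unless $\mathrm P=\NP$. With two users, the number of threshold prices can be $2^K$ up to polynomial factors. With many users and payoff tolerance $1/K$, a linear program gives a necessary condition whose power margin has the best possible order, under the assumption of Theorem~\ref{th:gap}(b). These lower bounds concern worst-case channel gains. They do not exclude simple conditions that hold with high probability under a fading model, or for gains determined by a planar layout.

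\end{document}
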